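\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\UB}{\mathit{UB}}
\newcommand{\LB}{\mathit{LB}}

\title{A Direct Proof of the Exact Reformulation of Bi-Parameterized
Two-Stage Stochastic Min-Max Mixed Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kang and Bansal that
reformulates a bi-parameterized two-stage stochastic min-max program so that its
recourse constraints no longer depend on the first-stage decision. The original
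derivation passes through a strong duality theorem, proved by convexification
and two linear programming dualizations, and a lemma on optimal multipliers.
Our proof uses one identity for binary numbers and one inequality. It gives a
necessary and sufficient condition on the penalties, allows continuous
first-stage variables in the recourse objective, and yields the duality theorem
and the multiplier lemma as a corollary. The underlying Hamming-distance penalty
is classical; the simplification is that nothing else is needed.
\end{abstract}

\paragraph{Key words:} Stochastic integer programs, Bi-parameterized recourse,
Min-max problems, Exact penalty, Lagrangian duality

\section{Introduction}\label{sec:intro}

In a two-stage stochastic program, one decision is fixed before a random scenario
is observed and a recourse decision is chosen afterwards. In interdiction models
the recourse belongs to an adversary, and the first decision may change both what
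the adversary can do and what each action is worth. \citet{KB} call models with
this double dependence \textit{bi-parameterized two-stage stochastic programs}
(BTSPs). Their min-max BTSP is
\begin{equation}\label{eq:btsp}
  \min_{x\in X}\Big\{f(x)+\sum_{\om\in\Om}p(\om)\,Q(x,\om)\Big\},
  \qquad
  Q(x,\om):=\max_{y\in Y(x,\om)}c(x,\om)^\top y,
\end{equation}
where $X\subseteq\R^{n_1}_+$ is a mixed-integer set, $f$ is linear, $p$ is a
probability distribution on a finite scenario set $\Om$, and
\[
  c(x,\om):=q(\om)+G(\om)^\top x,
  \qquad
  Y(x,\om):=\{y\in\mathcal Y: W(\om)y=r(\om)-T(\om)x\}.
\]
Any integrality requirements on $y$ are encoded in
$\mathcal Y\subseteq\R^{n_2}_+$.

Because $Q(\cdot,\om)$ need not be convex, \citet{KB} replace $x$ in the recourse
constraints by a copy $z$, which gives the feasible set
\[
  Z(\om):=\{(y,z): z\in X,\ y\in Y(z,\om)\}.
\]
Let $I$ index the first-stage variables that enter the recourse problem, all of
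which they assume to be binary. Given penalties $\sigma\in\R^I_+$, define
\begin{equation}\label{eq:Qhat}
  \hat Q(x,\om):=\max_{(y,z)\in Z(\om)}
  \Big\{c(x,\om)^\top y+\sum_{i\in I}\sigma_i(2x_i-1)z_i\Big\}.
\end{equation}
This is a maximum of affine functions of $x$, so it can be approximated by cuts.
The main theorem of \citet[Theorem~3]{KB}, on which their Lagrangian-integrated
$L$-shaped method rests, states that
\begin{equation}\label{eq:reform}
  \min_{x\in X}\Big\{f(x)-\sum_{i\in I}\sigma_ix_i
  +\sum_{\om\in\Om}p(\om)\,\hat Q(x,\om)\Big\}
\end{equation}
is an exact reformulation of \eqref{eq:btsp} if, for every $x\in X$ and
$\om\in\Om$, an optimal solution $(\hat y,\hat z)$ of \eqref{eq:Qhat} satisfies
\begin{equation}\label{eq:KB}
  \sum_{i\in I:\,\hat z_i\ne x_i}\sigma_i\ \ge\
  \max_{y\in Y(x,\om)}c(x,\om)^\top(\hat y-y).
\end{equation}
A small instance shows what the penalties must accomplish.

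\begin{example}\label{ex:small}
Take one scenario, $X=\{0,1\}$, and
$Q(x)=\max\{(1+3x)y: y\le 3-2x,\ y\in\Z_+\}$, so that $Q(0)=3$ and $Q(1)=4$.
Then $\hat Q(0)=3$ and $\hat Q(1)-\sigma=\max\{4,\,12-\sigma\}$. At $x=1$, the
adversary may use the feasible set of $z=0$ for a fee of $\sigma$. The objectives
of \eqref{eq:btsp} and \eqref{eq:reform} agree exactly when this brings no profit,
that is, when $\sigma\ge 8$.
$\blacksquare$
\end{example}

\subsection{Existing Proofs and Related Penalty Arguments}\label{sec:related}

The only proof of this theorem that we know is the original one, but closely
related results exist for neighboring models.

\begin{itemize}
\item \textbf{The original proof.}
\citet{KB} first prove strong duality for the Lagrangian relaxation of $z=x$
(their Theorem~1), in the spirit of \citet{ZAS}. To do so, they describe the
convex hull of $Z(\om)$ by linear inequalities, apply linear programming duality
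twice, and examine the extreme points of a face. Next, a comparison of objective
values in two cases identifies optimal multipliers (their Lemma~2). Substituting
these multipliers into the dual gives \eqref{eq:reform}.

\item \textbf{Single-parameterized recourse.}
Charging a large constant for each flipped binary variable is the idea behind the
integer $L$-shaped cut of \citet{LL}. \citet[Proposition~1]{BK} show that the
slope of this cut is an optimal Lagrangian multiplier, using a case analysis and
the duality theorem of \citet{ZAS}; see also \citet{DX}. The most direct treatment
we know is that of \citet[Lemmas~1--3 and Remark~3]{ZJS}, for bilevel programs in
which the follower's objective does not involve $x$. They extend the value
function by its convex envelope, reduce the relaxation back to binary points, and
take a largest difference quotient as the penalty. They then obtain strong
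duality from this penalty, and we use the same order of deduction.

\item \textbf{Robust optimization with binary uncertainty.}
\citet{Sub} lets binary parameters enter both the objective and the constraints,
copies them only in the constraints, and penalizes the distance to the copy.
There the copy is continuous. \citet{LS} show that a difference of objective
bounds may then be too small a penalty, although it suffices when the relaxation
always has an optimal solution with a binary copy.
\end{itemize}

\subsection{Contributions and Organization of this Note}

We prove the reformulation theorem by comparing the objectives of \eqref{eq:btsp}
and \eqref{eq:reform} directly. The proof invokes no earlier result and involves
no dual problem, convex hull, face, or envelope. It also gives a stronger
statement: hypothesis \eqref{eq:KB} is weakened to a condition that is necessary
and sufficient in each scenario, and only the variables in the recourse
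\emph{constraints} have to be binary.

The gain comes from removing steps, and we do not claim a new penalty mechanism.
The binary identity we use appears in \citet{Sub} and \citet{ZJS}, and the
comparison with $z=x$ is ordinary weak duality, which also occurs in the proof of
the multiplier lemma of \citet{KB}. The theorem as originally stated needs only
these two facts. To show in addition that suitable penalties exist, we use the
estimate of \citet{LL}. That part is essentially what the arguments in
Section~\ref{sec:related} give once the objective is frozen at $c(x,\om)$.

Section~\ref{sec:main} states the theorem and its consequences for duality,
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{apx:proofs} contains the
proofs. We keep the standing hypothesis of \citet{KB}.

\begin{assumption}\label{as:compact}
Each of the sets $X$ and $Y(x,\om)$, $(x,\om)\in X\times\Om$, is compact and
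nonempty.
\end{assumption}

\paragraph{Notation:} We write $x_I$ for the subvector $(x_i)_{i\in I}$.

\section{An Exact Reformulation of the Min-Max BTSP}\label{sec:main}

We treat the reformulation first and derive Lagrangian duality from it afterwards.

\subsection{A Necessary and Sufficient Condition on the Penalties}

From now on, $I$ is any index set with the following property.

\begin{assumption}\label{as:binary}
Every $x\in X$ has $x_I\in\{0,1\}^I$, and $Y(z,\om)=Y(x,\om)$ for all
$\om\in\Om$ and all $x,z\in X$ with $z_I=x_I$.
\end{assumption}

This holds in the setting of \citet{KB}, and it places no restriction on
$G(\om)$. Under the two assumptions, $Z(\om)$ is the union of at most $2^{|I|}$
distinct compact sets $Y(x,\om)\times\{z\in X: z_I=x_I\}$, and hence is compact.
Therefore the maximum in \eqref{eq:Qhat} is attained, and we can fix real numbers
$\LB\le\UB$ such that
\begin{equation}\label{eq:bounds}
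  \LB\le Q(x,\om)\quad\text{and}\quad c(x,\om)^\top y\le\UB
  \qquad\text{for all }x\in X,\ \om\in\Om,\ (y,z)\in Z(\om).
\end{equation}
Finiteness of $\Om$ serves only to make these bounds common to all scenarios and
the sums over $\Om$ finite.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:compact} and~\ref{as:binary} hold. Let
$\sigma\in\R^I_+$, $x\in X$, and $\om\in\Om$, and let $(\hat y,\hat z)$ be any
optimal solution of \eqref{eq:Qhat}. Then
$\hat Q(x,\om)-\sum_{i\in I}\sigma_ix_i=Q(x,\om)$ if and only if
\begin{equation}\label{eq:sharp}
  \sum_{i\in I:\,\hat z_i\ne x_i}\sigma_i\ \ge\ c(x,\om)^\top\hat y-Q(x,\om).
\end{equation}
Condition \eqref{eq:sharp} holds in each of the following situations:
\begin{enumerate}
\item[(a)] inequality \eqref{eq:KB} holds;
\item[(b)] $\hat z_I=x_I$;
\item[(c)] $\sigma_i\ge\UB-\LB$ for all $i\in I$.
\end{enumerate}
If \eqref{eq:sharp} holds for every $x\in X$ and $\om\in\Om$, then
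\eqref{eq:btsp} and \eqref{eq:reform} have the same objective function on $X$,
and thus the same optimal value and optimal solutions.
\end{theorem}

Situation (a) gives the theorem of \citet{KB} as stated. Situations (a) and (b)
together give the stronger version suggested by their proof, in which
\eqref{eq:KB} is required only when $\hat z_I\ne x_I$. Situation (c) shows that
an exact reformulation always exists.

\begin{remark}
The additional situations matter. By Theorem~\ref{thm:main} and
\eqref{eq:key} below, inequality \eqref{eq:KB} implies
\[
  Q(x,\om)=c(x,\om)^\top\hat y-\sum_{i\in I:\,\hat z_i\ne x_i}\sigma_i
  \le\min_{y\in Y(x,\om)}c(x,\om)^\top y .
\]
Taken literally, it can therefore hold only if the recourse objective is constant
on $Y(x,\om)$. Also, $\UB$ has to bound the objective over all of $Z(\om)$. A
bound over $Y(x,\om)$ alone, as written in \citet[Remark~1]{KB}, would allow
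$\sigma=4-0$ in Example~\ref{ex:small}, where $\sigma\ge8$ is needed.
$\blacksquare$
\end{remark}

\subsection{Strong Duality and Optimal Lagrangian Multipliers}

Relaxing $z=x$ with a multiplier $\lambda\in\R^{n_1}$ leads to the dual problem
\begin{equation}\label{eq:dual}
  D(x,\om):=\min_{\lambda\in\R^{n_1}}\ \max_{(y,z)\in Z(\om)}
  \big\{c(x,\om)^\top y+\lambda^\top(z-x)\big\}.
\end{equation}
The two results from which \citet{KB} derive the reformulation, their Theorem~1
and Lemma~2, now follow from it.

\begin{corollary}\label{cor:dual}
Suppose that Assumptions~\ref{as:compact} and~\ref{as:binary} hold, and let
$x\in X$ and $\om\in\Om$. Then $D(x,\om)=Q(x,\om)$. For $\sigma\in\R^I_+$, the
multiplier
\[
  \hat\lambda_i=\sigma_i(2x_i-1)\quad(i\in I),
  \qquad
  \hat\lambda_i=0\quad(i\notin I)
\]
is optimal in \eqref{eq:dual} if and only if \eqref{eq:sharp} holds. In
particular, it is optimal under \eqref{eq:KB}, and the single choice
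$\sigma_i=\UB-\LB$ makes it optimal for every $x$ and $\om$.
\end{corollary}

\begin{remark}
\citet{KB} describe $I$ as the set of components that affect the recourse
function. Their proofs use this in the sense of Assumption~\ref{as:binary}: if
$\hat z_I=x_I$, then $\hat y$ is feasible at $x$. Strong duality would be false if
one asked only that the \emph{value} $Q(x,\om)$ be determined by $x_I$. For
example, let $X=\{0,1,2\}$ and
\[
  Q(x)=\max\{xy_0+(2-x)y_2:\ y_0+y_1+y_2=1,\ y_1+2y_2=x,\ y\in\Z^3_+\}.
\]
The only feasible point is the unit vector with $y_x=1$. Thus $Q\equiv0$ and
$I=\emptyset$ would qualify, yet
$D(1)=\min_\lambda\max\{1-\lambda,\,0,\,1+\lambda\}=1$. The reformulation theorem
under \eqref{eq:KB} holds with either reading, since its hypothesis supplies
$(\hat y,\hat z)$ and our proof of that part uses only that the components in $I$
are binary.
$\blacksquare$
\end{remark}

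\section{Conclusion}\label{sec:conclusion}

The reformulation of \citet{KB} lets the adversary use the feasible set of any
first-stage decision $z$, for a fee equal to the weighted Hamming distance from
$z$ to $x$. Choosing $z=x$ is free, so the recourse value is unchanged exactly
when no other choice gains more than it costs. This observation proves the
reformulation theorem without polyhedral theory, and strong duality and the
optimal multipliers follow from it.

\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $c=c(x,\om)$ and $d(z)=\sum_{i\in I:\,z_i\ne x_i}\sigma_i$. For binary
$x_i$ and $z_i$, we have $(2x_i-1)z_i-x_i=-(x_i-z_i)^2$. Subtracting the constant
$\sum_{i\in I}\sigma_ix_i$ from the objective of \eqref{eq:Qhat} therefore leaves
$c^\top y-d(z)$. Every pair $(y,x)$ with $y\in Y(x,\om)$ lies in $Z(\om)$, and
$d(x)=0$, so
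\begin{equation}\label{eq:key}
  Q(x,\om)\ \le\ \hat Q(x,\om)-\sum_{i\in I}\sigma_ix_i
  \ =\ c^\top\hat y-d(\hat z).
\end{equation}
Condition \eqref{eq:sharp} says that the right end of \eqref{eq:key} is at most
the left end. This proves the equivalence. Averaging the resulting equality with
weights $p(\om)$ and adding $f(x)$ proves the last assertion.

It remains to check \eqref{eq:sharp} in the three situations. In (a), take for
$y$ in \eqref{eq:KB} a point attaining $Q(x,\om)$. In (b), we have
$\hat y\in Y(\hat z,\om)=Y(x,\om)$, so $c^\top\hat y-Q(x,\om)\le0=d(\hat z)$.
In (c), either (b) applies, or $\hat z_i\ne x_i$ for some $i\in I$ and
\eqref{eq:bounds} gives
$d(\hat z)\ge\sigma_i\ge\UB-\LB\ge c^\top\hat y-Q(x,\om)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dual}}

\begin{proof}
Let $g(\lambda)$ be the inner maximum in \eqref{eq:dual}. Restricting it to $z=x$
shows that $g(\lambda)\ge Q(x,\om)$ for every $\lambda$. Since $(2x_i-1)x_i=x_i$
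for $i\in I$, we have
$g(\hat\lambda)=\hat Q(x,\om)-\sum_{i\in I}\sigma_ix_i$. By
Theorem~\ref{thm:main}, this equals $Q(x,\om)$ exactly when \eqref{eq:sharp}
holds, which is the case for $\sigma_i=\UB-\LB$ and under \eqref{eq:KB}. Hence
the minimum of $g$ is attained and equals $Q(x,\om)$, and $\hat\lambda$ attains
it if and only if \eqref{eq:sharp} holds.
\end{proof}

\end{document}
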